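# Exponential Sample Complexity Gaps between Support Vector Machines and Least Squares Classification with Any Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularized least squares often classifies as well as a support vector machine, and it has been suggested that the latter works only when the former does. We show that this is false even if the least squares kernel is designed with full knowledge of the input distribution. We construct noise-free problems with margin $\gamma$ and at most $\gamma^{-3}$ classes, which support vector machines learn from polynomially many examples. On these problems, one-versus-rest least squares with the best kernel needs $\exp(\gamma^{-1+o(1)})$ examples to reach error below $1/7$, even if an oracle selects the regularization parameter. The exponent is tight. For two classes, with parameters chosen without the labels, we prove a lower bound of $\exp(\Omega(\gamma^{-1/2}))$ at error of order $\gamma$, and a superpolynomial lower bound at error $1/5$. The bounds hold for every method that takes a weighted vote of the training labels with real weights that depend only on the inputs.

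## 1 Introduction

This paper asks how much the loss function matters when a linear classifier is trained by regularization. Given a kernel with Hilbert space $H$ and examples $(x_i,y_i)$ with $y_i=\pm1$, consider

$$\min_{p\in H}\ \sum_{i=1}^n f(y_ip(x_i))+\lambda\|p\|_H^2. \tag{1}$$

The choice $f(z)=\max(1-z,0)$ gives the support vector machine (SVM), and $f(z)=(1-z)^2$ gives least squares classification.

Zhang [14] derived dimension independent generalization bounds for such methods. He closed with a heuristic conclusion: apart from outliers, an SVM should not be expected to do well on a problem where least squares fails. Much later evidence points the same way. Both losses are consistent [16], they perform alike in large experimental comparisons [7, 11], and in some high dimensional models they return the same classifier [9].

For a fixed kernel, the two methods are known to differ. Their rates of convergence can have different exponents [2]. Least squares also suffers from *masking*, in which a class lying between two others is never predicted [6, Section 4.2]. The usual remedy is to change the features. The substantial question is therefore this: if an SVM learns a family of problems from few examples, is there *some* kernel with which least squares does so too?

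Known lower bounds over all kernels do not answer this question. Bounds for linear estimators [5] and square loss bounds based on approximate dimension [8] concern the error of a real valued prediction, but a poor real valued prediction may have the correct sign everywhere. Arguments that exclude all predictors of small norm or dimension, such as those in [3] for noisy labels, exclude the SVM as well. In our setting a perfect classifier of small norm exists, and we must show that least squares does not find it.

We answer the question in the negative. Each result below holds for a sequence of margins $\gamma\to0$, with noise-free labels and an input distribution known to the learner.

- With at most $\gamma^{-3}$ classes, an SVM reaches error $\epsilon$ from $O(\gamma^{-8}/\epsilon)$ examples. One-versus-rest least squares needs $\exp(\gamma^{-1}/\mathrm{polylog}(1/\gamma))$ examples to reach error below $1/7$, for every kernel and with oracle choice of $\lambda$ (Theorem 4.1 and Corollary 4.1). This is tight up to the logarithmic factors in the exponent.
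- With two classes, an SVM reaches error $\gamma$ from $\gamma^{-3}$ examples. Least squares needs $\exp(\Omega(\gamma^{-1/2}))$ examples (Theorem 5.1).
- With two classes, an SVM reaches any constant error from $O(\gamma^{-2})$ examples. Least squares needs $\exp((\ln(1/\gamma))^{2-o(1)})$ examples to reach error below $1/5$ (Theorem 5.2).

The last two statements assume that the kernel and $\lambda$ are chosen without the labels. Corollary 5.1 allows a label dependent choice from a list, at a polynomial cost in the margin.

The only property of least squares that we use is that its scores are linear in the labels. If such a method is correct for many targets that vary along the same direction, then its weights, projected on that direction, must be concentrated at the test point. Our main technical result shows that this cannot happen in a typical direction unless the sample is exponentially large.

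The paper is organized as follows. Section 2 defines the class of methods and gives the upper bounds. Section 3 proves that the weights cannot be concentrated. Sections 4 and 5 apply this to many classes and to two classes. Section 6 discusses the scope of the results.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. All $o(1)$ terms refer to $m\to\infty$, where $m$ is the dimension of the cube introduced in Section 3, and are uniform over learning methods.

## 2 Linear votes and upper bounds

### 2.1 Linear votes

Let $X=(x_1,\ldots,x_n)$ be independent inputs, with labels $y_i$ taken from a set of $K$ classes.

**Definition 2.1** *A linear vote assigns to $X$ and a test input $x$ real weights $a_1(X,x),\ldots,a_n(X,x)$. The score of a label $y$ is $\sum_{i:y_i=y}a_i(X,x)$. The prediction is a candidate label of largest score, with ties broken uniformly at random.*

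The candidates are either all labels or those that occur in the sample. Section 4 covers both conventions. For two classes we use the first, so the prediction is the sign of $\sum_ia_iy_i$.

The weights may be negative, arbitrarily large, and expensive to compute. They may depend on the input distribution. They may also depend on independent randomness, on which we condition.

**Example 2.1** Let $G$ be the Gram matrix of a kernel $\mathcal K$. One-versus-rest least squares with parameter $\lambda>0$ is the linear vote

$$a(X,x)=(G+\lambda I)^{-1}\big(\mathcal K(x_i,x)\big)_{i\le n}. \tag{2}$$

Other linear votes are minimum norm interpolation, kernel gradient descent on the square loss from zero with a fixed schedule, weighted nearest neighbors, and graph based label propagation [17]. So is least squares on any representation learned from unlabeled data. □

### 2.2 Leave-one-out bounds

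By an SVM we mean the hard margin machine: the vector $v$ of least norm such that $y_iv^Tx_i\ge1$ for all $i$. Data in the unit ball of a Hilbert space have margin $\gamma$ if some unit vector $u$ satisfies $yu^Tx\ge\gamma$ on all examples. The following bound is classical [13].

**Lemma 2.1** *On data with margin $\gamma$, the SVM makes at most $\gamma^{-2}$ leave-one-out errors. Hence its expected error with $n$ examples is at most $\gamma^{-2}/(n+1)$.*

*Proof.* Write $v=\sum_j\alpha_jy_jx_j$, where $\alpha_j\ge0$ vanishes on inactive constraints and $\sum_j\alpha_j=\|v\|^2\le\gamma^{-2}$. Let $v'$ be the solution without example $i$. Then $v^T(v'-v)\ge-\alpha_i\|v'-v\|$ and $v'^T(v-v')\ge0$. Adding these gives $\|v-v'\|\le\alpha_i$. If $y_iv'^Tx_i\le0$, then $\|v-v'\|\ge1$, so $\alpha_i\ge1$. The second claim follows by exchangeability. □

The next theorem combines the kernel and approximation method of [12] with a leave-one-out argument as in [15]. We include it to show that the lower bound of Section 4 is tight.

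**Theorem 2.1** *Let the inputs lie in the unit ball. Suppose that each of $K\ge2$ classes is an intersection of three halfspaces $\{u^Tx>0\}$, where $\|u\|=1$ and $|u^Tx|\ge\gamma$ on the support. Then least squares with $\mathcal K(x,x')=1/(1-x^Tx'/2)$ and $\lambda=2$, with all labels as candidates, has expected error at most $\epsilon\in(0,1)$ when $n\ge\exp(C\gamma^{-1}\ln(K/\epsilon))$.*

*Proof.* There is a polynomial of degree $D=O(\gamma^{-1}\ln(1/\eta))$ that maps $[-1,1]$ into $[0,1]$ and is within $\eta$ of $1[t>0]$ for $\gamma\le|t|\le1$ (see [4]). Its Chebyshev expansion shows that the absolute values of its coefficients sum to $e^{O(D)}$. A product of $j$ unit linear forms has norm at most $2^{j/2}$ in $H$. So on the support, each class indicator is within $3\eta$ of a function of norm $e^{O(D)}$.

Fit this indicator on $n+1$ examples. The ratio of the $i$-th residual to the $i$-th leave-one-out residual is $\lambda[(G+\lambda I)^{-1}]_{ii}\ge\lambda/(G_{ii}+\lambda)\ge1/2$. The expected squared test error is therefore at most $4(9\eta^2+e^{O(D)}/(n+1))$. A misclassification forces the squared errors of the $K$ scores to sum to at least $1/2$. Taking $\eta^2=\epsilon/(144K)$ gives the claim. □

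## 3 Localization of votes

### 3.1 Generic configurations

In this section, we fix a test point $x_0\in\{0,1\}^m$ with $m\ge2$, training points $x_1,\ldots,x_n\in\{0,1\}^m$, and weights $a\in R^n$. Only the direction $w$ is random. It is uniform on $\{-1,0,1\}^m$. Put

$$z_0=w^Tx_0,\qquad T_i=w^Tx_i-z_0.$$

**Definition 3.1** *The points $x_0,\ldots,x_n$ are generic if, for each of them and each set of at most four others, there are at least $m/64$ coordinates where the first point is $1$ and the others are all $0$.*

For independent uniform points, each requirement fails with probability at most $e^{-m/256}$ by the Chernoff bound. Hence, if $n\le e^{m/2000}$, the points are generic with probability $1-O(e^{-cm})$.

For a summable sequence $u$ on the integers, let $\hat u(\theta)=\sum_ju(j)e^{-\mathrm ij\theta}$ for $|\theta|\le\pi$. The following lemma is a form of the near orthogonality that underlies statistical query lower bounds [1].

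**Lemma 3.1** *Assume that the points are generic. Let $0<\tau<\pi$ and $\omega=e^{-m\tau^2/1000}$.*

1. *For distinct $i,l\ge1$, the characteristic functions of $T_i$ and $T_i-T_l$ have modulus at most $e^{-m\theta^2/1000}$ for $|\theta|\le\pi$. All atoms of these variables are at most $C/\sqrt m$.*
2. *If $\hat u$ vanishes on $[-\tau,\tau]$ and $\Phi$ is a function of at most three variables $T_l$ with $l\ne i$, then $|E\,u(T_i)\Phi|\le\omega\|\hat u\|_\infty\|\Phi\|_\infty$.*

*Proof.* Consider the coordinates where $x_i$ is $1$, while $x_0$ and the other points involved are $0$. Condition on $w$ outside these coordinates. The variables $T_l$ are now fixed, and $T_i$ is a constant plus a sum of at least $m/64$ independent entries of $w$. Since $|1+2\cos\theta|/3\le e^{-\theta^2/15}$, its characteristic function has modulus at most $e^{-m\theta^2/1000}$. The remaining claims follow by Fourier inversion. □

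### 3.2 The histogram of the weights

Project the weights on the direction $w$:

$$A(z)=\sum_{i=1}^na_i1[w^Tx_i=z],\qquad A(I)=\sum_{z\in I}A(z),\qquad \|A\|=\max_I|A(I)|.$$

The maximum is over intervals of integers. Thus $A(I)$ is the score of the class $\{x:w^Tx\in I\}$. Norms with a subscript are the usual $\ell_p$ norms.

We split $A$ into a smooth part and a rough part. Write $\mathrm{sinc}\,t=(\sin t)/t$. For $0<\tau\le1/4$ and an integer $k\ge1$, let

$$g(t)=\frac{\sin3\tau t}{\pi t}\,\mathrm{sinc}(\tau t)\,\mathrm{sinc}(\tau t/k)^k.$$

The Fourier transform of $g$ is the indicator of $[-3\tau,3\tau]$ convolved with a probability measure on $[-2\tau,2\tau]$. Regarded as a sequence on the integers, $g$ therefore satisfies $0\le\hat g\le1$, with $\hat g=1$ on $[-\tau,\tau]$ and $\hat g=0$ outside $[-5\tau,5\tau]$. Moreover,

$$\|g\|_\infty\le\tau,\qquad\|g\|_2^2\le2\tau,\qquad\|g\|_1\le C,\qquad\sum_j|g(j+1)-g(j)|\le C\tau, \tag{3}$$

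$$|g(j)|\le2^{-k}\quad\text{for }|j|\ge2k/\tau. \tag{4}$$

Here we used $|g(t)|\le\min(\tau,1/(\tau t^2))$, Parseval's identity, and Bernstein's inequality $\int|g'|\le5\tau\int|g|$.

The smooth part of $A$ is $g*A$, and the rough part is $N=A-g*A$. The learner has considerable control over the smooth part. The next lemma shows that the rough part behaves like noise, whatever the weights are.

**Lemma 3.2** *Assume that the points are generic and $mn\le e^{m\tau^2/2000}$. Let $\ell\le1/(4\tau)$ be a positive integer, and let $1\le R\le\sqrt m$.*

1. *For every fixed interval $I$ of $\ell$ integers, $E\,N(z_0+I)^2\le C\ell\|a\|_2^2/\sqrt m$.*
2. *Let $\mathcal I$ consist of the intervals of $\ell$ integers that meet $[-R\sqrt m,R\sqrt m]$. With probability at least $1-2/R^2-C\ell/\sqrt m$,*
$$\sum_{I\in\mathcal I}N(z_0+I)^2\ge\ell\|a\|_2^2/16.$$
3. *$E\|N\|_2^2\le2\|a\|_2^2$.*

*Proof.* The assumptions give $(mn)^2\omega\le1$ and $\ell\le\sqrt m$. Let $u_I=1_I-g*1_I$, so that $N(z_0+I)=\sum_ia_iu_I(T_i)$. The transform $\hat u_I$ vanishes on $[-\tau,\tau]$, and

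$$\|\hat u_I\|_\infty\le\ell,\qquad\|u_I\|_2^2\le\ell,\qquad\|u_I\|_1\le C\ell,\qquad u_I\ge1/2\ \text{ on }I.$$

*Part 1.* By Lemma 3.1, $E\,u_I(T_i)^2\le C\ell/\sqrt m$, and $|E\,u_I(T_i)u_I(T_l)|\le\omega\ell^{3/2}$ for $i\ne l$. The cross terms therefore total at most $n\omega\ell^{3/2}\|a\|_2^2\le\ell\|a\|_2^2/\sqrt m$.

*Part 2.* The sum equals $\sum_{i,l}a_ia_l\Gamma(T_i,T_l)$, where $\Gamma(t,t')=\sum_{I\in\mathcal I}u_I(t)u_I(t')$. We have $\Gamma(t,t)\ge\ell/4$ for $|t|\le R\sqrt m$. Since $ET_i^2\le m$,

$$E\sum_ia_i^2\,1[|T_i|>R\sqrt m]\le\|a\|_2^2/R^2.$$

So with probability at least $1-2/R^2$, the diagonal terms contribute at least $\ell\|a\|_2^2/8$.

Let $O$ be the sum of the off-diagonal terms. We have $|\Gamma(t,t')|\le\psi(t-t')$, where $\psi$ is the autocorrelation of $|u_I|$. It satisfies $\|\psi\|_\infty\le\ell$ and $\|\psi\|_2^2\le\|u_I\|_1^2\|u_I\|_2^2\le C\ell^3$. The atom bound then gives $E\,\Gamma(T_i,T_l)^2\le C\ell^3/\sqrt m$ for $i\ne l$. This controls the terms of $EO^2$ in which the two unordered pairs of indices coincide.

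In every other term, some index occurs exactly once. Expand the factor $\Gamma$ that contains it and apply Lemma 3.1. As $|\mathcal I|\le3R\sqrt m\le3m$, the expectation is at most $3m\omega\ell^{5/2}$ in absolute value. The absolute coefficients of these terms sum to at most $n^2\|a\|_2^4$. Hence $EO^2\le C\ell^3\|a\|_2^4/\sqrt m$. By Markov's inequality, $|O|\le\ell\|a\|_2^2/16$ except with probability $C\ell/\sqrt m$.

*Part 3.* For $|\theta|\ge\tau$, Lemma 3.1 gives $E|\hat A(\theta)|^2\le(1+n\omega)\|a\|_2^2$. Now apply Parseval's identity. □

We can now show that a short interval at the test point carries only a small part of the vote.

**Theorem 3.1** *There is a constant $c_0>0$ with the following property. Let $0<\delta<1$, and let $I_0$ be a fixed interval of $\ell_0\ge1$ integers. If the points are generic, $a\ne0$, and $\ln(mn)\le c_0m\delta^{10}/\ell_0^2$, then*

$$P\big[\,|A(z_0+I_0)|\ge\delta\|A\|\,\big]\le\delta.$$

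*Proof.* Take $\ell=\lceil C_1\ell_0/\delta^4\rceil$ for a large constant $C_1$, and let $\tau=1/(4\ell)$, $k=1$ and $R=3/\sqrt\delta$. If $c_0$ is small in terms of $C_1$, then Lemma 3.2 applies, and the term $C\ell/\sqrt m$ in its second part is at most $\delta/3$.

Summation by parts and (3) give $\|g*A\|_\infty\le C\tau\|A\|$. Thus $|N(I)|\le C\|A\|$ for every interval of $\ell$ integers. By the second part of Lemma 3.2, except with probability $2\delta/3$,

$$\|A\|^2\ge c\,\ell\sqrt\delta\,\|a\|_2^2/\sqrt m>0.$$

By the first part, except with probability $\delta/3$,

$$N(z_0+I_0)^2\le C\ell_0\|a\|_2^2/(\delta\sqrt m).$$

When both hold,

$$\frac{|A(z_0+I_0)|}{\|A\|}\le C\sqrt{\frac{\ell_0}{\delta^{3/2}\ell}}+C\tau\ell_0.$$

This is less than $\delta$ if $C_1$ is large. □

## 4 Problems with many classes

### 4.1 The construction

Let $B=m^2$ and $h=\lceil\log_2(2m+1)\rceil$. An input is a uniform pair $(b,x)\in\{1,\ldots,B\}\times\{0,1\}^m$, and we call $b$ its block. We identify it with the point $(e_b,x/\sqrt m,1)/\sqrt3$ of the unit ball.

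A target specifies, for each block, a direction $w_b\in\{-1,0,1\}^m$ and a partition of $\{-m,\ldots,m\}$ into intervals, called cells. The label of $(b,x)$ consists of $b$ and the index of the cell that contains $w_b^Tx$. There are $K=B(2m+1)$ labels, some of which may be unused.

Each class is cut out by a halfspace that selects its block and by two inequalities $\theta<w_b^Tx<\theta'$ with half-integer thresholds. For $|\theta|\le m+1/2$, the function $w_b^Tx-\theta$ is a linear form of norm at most $3m$ in the embedded point, and its absolute value is at least $1/2$. So Theorem 2.1 applies with

$$\gamma=1/(6m),\qquad K\le\gamma^{-3}.$$

Any two classes are separated with margin $\gamma$. Summing the leave-one-out counts of Lemma 2.1 over pairs of classes shows that the one-versus-one linear SVM has expected error at most $\gamma^{-8}/(n+1)$.

The one-versus-rest SVM with the quadratic kernel also succeeds. The function

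$$(w_b^Tx-\theta)(\theta'-w_b^Tx)-3m^2\,1[\text{block}\ne b]$$

separates a class from the rest with margin $c/m^2$, so the expected error is $O(m^7/n)$. The gap below is thus caused by the loss function, and not by the reduction to binary problems.

We draw the target at random, independently for each block. The direction is uniform. The partition is *fine* with probability $1/3$ and *coarse* with probability $2/3$.

- **Fine.** Place $\{-m,\ldots,m\}$ in an interval of $2^h$ integers. Mark each of its dyadic subintervals of length at least two independently with probability $h^{-2}$. The cells are the maximal marked intervals and the remaining singletons, restricted to $\{-m,\ldots,m\}$.
- **Coarse.** Draw a uniform $x'\in\{0,1\}^m$. The cells are the middle cell $M=\{z:|z-w_b^Tx'|\le h\}$ and the parts to its left and right.

In the fine partition, a given singleton is a cell with probability at least $1-1/h$. The following lemma shows that this partition also detects a large positive vote at any location and scale.

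**Lemma 4.1** *Let $A$ be a fixed function supported on $\{-m,\ldots,m\}$, and let $t>0$. If $A(I)\ge4h^5t$ for some interval $I$, then with probability at least $1-2/h$, the fine partition has a cell $I'$ with $A(I')>t$.*

*Proof.* The interval $I$ is a disjoint union of at most $2h$ dyadic intervals. One of them, $D$, has $A(D)\ge2h^4t$. Let $\mathcal M$ consist of the minimal dyadic subintervals of $D$ whose mass exceeds $t$. If $\mathcal M$ contains a singleton, we are done.

Otherwise, each member of $\mathcal M$ has mass at most $2t$. The rest of $D$ is a disjoint union of at most $h|\mathcal M|$ dyadic intervals, namely those that branch off the paths from $D$ to the members. Each of these has mass at most $t$, because it contains no member. Hence $A(D)\le(h+2)|\mathcal M|t$, and $|\mathcal M|\ge h^3$.

With probability at least $1-e^{-h}$, some member is marked. The proper ancestors of the first marked member do not belong to $\mathcal M$. They are therefore all unmarked with conditional probability at least $1-1/h$, in which case that member is a cell. □

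### 4.2 The lower bound

**Theorem 4.1** *Let $n\le\exp(m/\ln^{53}m)$, and consider any list of at most $\exp(m^{3/2})$ linear votes. With probability $1-o(1)$ over the target and the sample, every vote in the list has error at least $1/7$. In particular, there is a fixed target for which this holds with probability $1-o(1)$ over the sample.*

*Proof.* For a vote and a test input $(b,x_0)$, define $L$ as follows.

- $L=1$ if the true label is not a candidate, or if another candidate of block $b$ has a larger score.
- Otherwise, $L=1/2$ if another candidate of block $b$ has an equal score.
- Otherwise, $L=0$.

The probability of error at $(b,x_0)$ is at least $L$. Given the training inputs $X$, the value of $L$ depends on the target only through block $b$. We write $w=w_b$, and let $n_b$ be the number of training inputs in that block.

Step 1 (exceptional events). Call the situation exceptional if either of the following holds.

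- The cube parts of the training inputs are not generic together with $x_0$, or together with $x'$.
- We have $n_b>\sqrt{m/h}$, and no training input of block $b$ falls in $M$.

These events do not involve the vote. The first has probability $o(1)$.

For the second, condition on $w$ and $n_b$. Divide the values within $h^{1/4}\sqrt m$ of the mean of $w^Tx'$ into $O(\sqrt m\,h^{-3/4})$ bins of length $h$. By Chebyshev's inequality, $w^Tx'$ lies outside all bins with probability $o(1)$. A bin of probability $p$ contains $w^Tx'$ and no training value with probability $p(1-p)^{n_b}\le1/n_b$. Summing over bins gives $O(h^{-1/4})$.

By Markov's inequality, outside a set of $X$ of probability $o(1)$, the conditional probability of an exceptional situation is $o(1)$. Fix such an $X$.

Step 2 (one test input). Define

$$q=\min\big(P_{x'}[w^Tx'>z_0+h],\ P_{x'}[w^Tx'<z_0-h]\big)\le1/2.$$

Fix a vote and a test input. We claim that

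$$EL\ge\tfrac23E_wq-o(1), \tag{5}$$

up to the conditional probability of an exceptional situation. Let $a$ be the vector of weights on the training inputs of block $b$.

First suppose that only observed labels are candidates and that $n_b\le\sqrt{m/h}$. Under the fine partition, with probability $1-o(1)$, the cell of $z_0$ is a singleton, and by Lemma 3.1 it contains no training value. Thus $EL\ge1/3-o(1)$, which implies (5).

In all other cases, the label of $M$ is a candidate under the coarse partition. If $a=0$, it ties with the true label whenever $z_0\notin M$, an event of probability $1-o(1)$ on average over $x_0$. We add its complement to the exceptional events. Then $EL\ge\frac23\cdot\frac12$, which again implies (5).

Now let $a\ne0$ and $\delta=1/(20h^5)$. For large $m$, our bound on $n$ allows us to use Theorem 3.1 with any $\ell_0\le2h+1$. Apply it once at $x_0$, and once with $x'$ in place of $x_0$. Each of the inequalities

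$$|A(z_0)|<\delta\|A\|,\qquad|A(M)|<\delta\|A\| \tag{6}$$

fails with probability at most $\delta$. We distinguish two kinds of directions $w$.

*Some interval has $A(I)\ge\|A\|/5$.* Assume the first inequality in (6), and apply Lemma 4.1 with $t=\delta\|A\|$. With probability at least $1-3/h$, the fine partition contains both the cell $\{z_0\}$ and a cell of score above $t$. The latter has positive score, so its label occurs in the sample. Hence $L=1$. Such a direction contributes $1/3-o(1)\ge\frac23q-o(1)$.

*Every interval has $A(I)<\|A\|/5$.* Then some interval has mass $-\|A\|$. Its complement consists of two intervals, so the total mass $s$ is at most $-3\|A\|/5$. For all integers $\theta'<z_0<\theta$,

$$A((-\infty,\theta))+A((\theta',\infty))=s+A((\theta',\theta))\le-2\|A\|/5.$$

It follows that either all left half-lines containing $z_0$, or all right half-lines containing $z_0$, have mass at most $-\|A\|/5$. Under the coarse partition, the cell of $z_0$ is such a half-line with probability at least $q$. The second inequality in (6) then shows that $M$ has a larger score. Such a direction contributes at least $\frac23q$, apart from failures of (6). This proves (5).

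Step 3 (averaging over blocks). With probability $1-o(1)$, the vector $w$ has at least $m/2$ nonzero entries. For such $w$, the variables $w^Tx_0$ and $w^Tx'$ are independent and identically distributed, with atoms of size $O(m^{-1/2})$. Since $h=o(\sqrt m)$, the variable $q$ converges in distribution to $\min(U,1-U)$, where $U$ is uniform on $[0,1]$. Hence $Eq=1/4-o(1)$.

Let $\bar L$ be the average of $L$ over test inputs. We have shown that $E[\bar L\mid X]\ge1/6-o(1)$. Given $X$, the variable $\bar L$ is an average of $B=m^2$ independent variables in $[0,1]$. Hoeffding's inequality gives $P[\bar L<1/7\mid X]\le e^{-cm^2}$. A union bound over the list completes the proof. □

Since the theorem holds for the whole list at once, the learner may select its vote by cross validation, or even with knowledge of the target. The same is true for a continuous regularization parameter.

**Corollary 4.1** *Let $n\le\exp(m/\ln^{53}m)$, and consider any $2^m$ kernels, which may depend on the training inputs. With probability $1-o(1)$ over the target and the sample, one-versus-rest least squares has error at least $1/7$ for all of these kernels and all $\lambda>0$ simultaneously.*

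*Proof.* Fix $X$. The values of $L$ are determined by the signs of the differences $A(I)-A(I')$, together with the candidate set, which does not depend on $\lambda$. By (2), each difference is a polynomial in $\lambda$ of degree less than $n$, divided by $\det(G+\lambda I)>0$.

There are $e^{O(m)}$ choices of the kernel, the test input, $w$, $I$ and $I'$. Take the positive roots of all the nonzero numerators, and one value of $\lambda$ in each remaining open interval. This gives a list of $e^{O(m)}$ votes that depends only on $X$. For every kernel and every $\lambda$, some vote in the list has the same $\bar L$ for all targets. The proof of Theorem 4.1 applies to this list. □

By Theorem 2.1, a single kernel reaches any constant error on these problems from $\exp(O(\gamma^{-1}\ln(1/\gamma)))$ examples. The sample complexity of least squares with the best kernel is therefore $\exp(\gamma^{-1+o(1)})$ at every fixed error below $1/7$. We have not tried to reduce the power of the logarithm in the lower bound.

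## 5 Two-class problems

In Sections 5.1 and 5.2, the input is uniform on $\{0,1\}^m$. The label is $y(w^Tx)$ for a function $y:\{-m,\ldots,m\}\to\{\pm1\}$.

Suppose that $y$ has at most $r$ sign changes. Then it is the sign of a product of $r$ factors $\pm(z-\theta)$, with half-integers $|\theta|\le m+1/2$; we pad with the positive factor $z+m+1/2$ if necessary. As in Section 4.1, the target has margin

$$\gamma=(6m)^{-r} \tag{7}$$

for the polynomial kernel $((1+x^Tx'/m)/2)^r$. The SVM with this kernel has expected error at most $\gamma^{-2}/(n+1)$.

A linear vote predicts the sign of $S=\sum_zy(z)A(z)$.

### 5.1 Small error

**Theorem 5.1** *Let $w$ be uniform. Let $y$ equal $1$ on a uniformly chosen, possibly empty, subinterval of $\{-m,\ldots,m\}$, and $-1$ elsewhere. These targets have margin $\gamma=1/(36m^2)$ for the quadratic kernel. If $m$ is large and $n\le e^{cm}$, then every linear vote has expected error at least $1/(8m^2)>4\gamma$.*

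*Proof.* Fix a generic configuration, weights $a\ne0$, and a direction $w$. Let $s=\sum_ia_i$ and $J=A(z_0)$. For the target interval $I$, the vote is $S=2A(I)-s$.

Suppose that $y(z_0)S>0$ for every $I$. The empty interval gives $s>0$, and $I=\{z_0\}$ gives $J>s/2$. Every interval that avoids $z_0$ has mass less than $s/2$. Consequently every interval has mass less than $3J$. Applying this to the two pieces of its complement shows that every interval has mass greater than $-6J$. Thus $J\ge\|A\|/6$.

By Theorem 3.1, this has probability at most $1/6$ over $w$. There are at most $3m^2$ intervals, so

$$P[y(z_0)S\le0]\ge\frac5{18m^2}. \tag{8}$$

This also holds when $a=0$. On this event the vote errs with probability at least $1/2$, and the configuration is generic with probability $1-o(1)$. □

### 5.2 Constant error

To force a constant error, we assign random signs to all typical values of $w^Tx$. This alone is not enough for our argument, because a smooth histogram can imitate a spike among the typical values if it is enormous elsewhere. We rule this out by also randomizing a sparse set of atypical values, which costs few sign changes.

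**Theorem 5.2** *For large $m$, there is a distribution on targets with at most $r=\Theta(\sqrt m\ln m)$ sign changes, such that every linear vote with $n\le e^{cm}$ has expected error at least $1/5$. In terms of the margin (7), error below $1/5$ requires*

$$n\ge\exp\Big(\frac{c\,\ln^2(1/\gamma)}{(\ln\ln(1/\gamma))^4}\Big).$$

*Proof.* Let $p=\lceil5\sqrt m\rceil+2$, and let $k$ be the least integer with $2^k\ge9m^3(2p)^p$. Then $k=\Theta(\sqrt m\ln m)$. We use the filter $g$ with this $k$ and $\tau=1/200$. Put

$$\rho=20\sqrt m+400k,\qquad W=\{z:|z|\le\rho\}.$$

Draw $w$ uniformly. Call every $z\in W$ active, and make each other $z\in\{-m,\ldots,m\}$ active independently with probability $m^{-1/2}$. Active values receive independent uniform signs $y(z)$, and the others receive $+1$.

With probability $1-o(1)$, there are at most $r=\lceil2\rho+10\sqrt m\rceil$ sign changes. The required distribution is obtained by conditioning on this event. This changes probabilities by $o(1)$, so we analyze the unconditioned distribution.

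Fix a generic configuration. If $a=0$, the error is $1/2$, so assume that $a\ne0$. Write $J=A(z_0)$ and $S'=S-y(z_0)J$. By Lemma 3.2 with $\ell=1$ and $R=10$, and by Chebyshev's inequality, the following all hold with probability at least $0.9$ over $w$:

$$|z_0|\le10\sqrt m,\qquad|N(z_0)|\le m^{-1/8}\|a\|_2,\qquad\|N\|_\infty\le m\|a\|_2, \tag{9}$$

$$\sum_{|z-z_0|\le10\sqrt m}N(z)^2\ge\|a\|_2^2/16. \tag{10}$$

Fix such a $w$. We show that $P[|S'|>|J|]\ge0.49$.

Step 1 (three easy cases). If an active $z\ne z_0$ has $|A(z)|>|J|$, then at least one of its two signs gives $|S'|>|J|$. This proves the claim when such a $z$ lies in $W$. It also proves the claim when there are at least $5\sqrt m$ such values, since one of them is then active with probability at least $1-e^{-5}$.

Next, suppose that $|A|\le|J|$ on $W$ and that $\|A1_W\|_2>5|J|$. Condition on the signs outside $W$. The Berry–Esseen theorem gives $P[|S'|\le|J|]\le2/\sqrt{24}<1/2$.

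It remains to exclude the case in which

$$\|A1_W\|_2\le5|J|\qquad\text{and}\qquad\#\{z:|A(z)|>|J|\}<5\sqrt m. \tag{11}$$

Step 2 (a global bound on $A$). Assume (11), and let $z_*$ maximize $|A|$. Let $F$ be the set of $z\ne z_*$ with $|A(z)|>|J|$. Define

$$v(z_*+j)=(-1)^j\,\mathrm{sinc}(j/p)^p\prod_{z\in F}\Big(1+\frac j{z_*-z}\Big).$$

Then $v(z_*)=1$, and $v$ vanishes on $F$. Since $|F|\le p-2$, we have $|v(z_*+j)|\le(2p)^p/(1+|j|)^2$, and so $\|v\|_1\le3(2p)^p$.

Apart from the factor $(-1)^j$, the sequence $v$ samples an integrable entire function of exponential type $1$. Thus $\hat v$ is supported within distance $1$ of $\pm\pi$, where $\hat g$ vanishes. Parseval's identity gives $\sum_zv(z)A(z)=\sum_zv(z)N(z)$. By (9),

$$\|A\|_\infty\le3(2p)^p\,(|J|+m\|a\|_2).$$

Step 3 (a contradiction). Let $|z-z_0|\le10\sqrt m$. Then $z$ is at distance at least $400k=2k/\tau$ from the complement of $W$. By (4), Step 2 and the choice of $k$,

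$$\big|N(z)-\big(A1_W-g*(A1_W)\big)(z)\big|\le(|J|+\|a\|_2)/m. \tag{12}$$

Since $|1-\hat g|\le1$, inequalities (10), (11) and (12) give

$$\|a\|_2/4\le5|J|+o(1)(|J|+\|a\|_2).$$

On the other hand, $\|g\|_2\le1/10$, so $|g*(A1_W)|\le|J|/2$. Using (12) at $z_0$ together with (9), we get

$$|J|\le|J|/2+o(1)(|J|+\|a\|_2).$$

For large $m$, these two inequalities contradict $a\ne0$. This proves the claim.

Finally, $y(z_0)$ is a uniform sign independent of $S'$. Hence

$$P[y(z_0)S<0]\ge0.9\cdot0.49/2-o(1)\ge0.21. \tag{13}$$

Averaging over configurations gives the error bound. The last statement follows from $\ln(1/\gamma)=\Theta(\sqrt m\ln^2m)$. □

### 5.3 Selecting parameters with the labels

The two theorems above concern a single vote. Independent blocks extend them to a choice from a list.

**Corollary 5.1** *Let $\epsilon=1/(4m^2)$ in the setting of Theorem 5.1, or $\epsilon=1/5$ in the setting of Theorem 5.2, and let $\gamma$ be the corresponding margin. For large $m$ and every $\Lambda\ge1$, there are an input distribution and a distribution on two-class targets of margin $c\gamma\epsilon^2/\Lambda$ with the following property. For $n\le e^{cm}$ and any $\Lambda$ linear votes, with probability at least $0.9$ over the target and the sample, all of these votes have error at least $2\epsilon/5$.*

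*Proof.* Use $B=\lceil(10^4\Lambda/\epsilon^2)^2\rceil$ equally likely blocks. The label of $(b,x)$ is $\sigma_bt_b(x)$, where the $t_b$ are independent targets from the relevant theorem and the $\sigma_b$ are independent uniform signs. Placing the blocks in orthogonal copies of the feature space gives margin $\gamma/\sqrt B$.

Fix a vote, and fix $X$ such that all but an $o(1)$ fraction of test inputs give generic configurations. Such $X$ have probability $1-o(1)$. The vote at $(b,x)$ has the form $\sum_{b'}\sigma_{b'}S_{b'}(b,x)$, where the $S_{b'}$ do not depend on $\sigma$.

Let $D=\{(b,x):t_b(x)S_b(b,x)\le0\}$. Its measure $P(D)$ is an average of $B$ independent variables in $[0,1]$. By (8) or (13), its mean is at least $\epsilon$. Thus $P(D)\ge0.9\epsilon$ except with probability $25/(B\epsilon^2)$.

Now fix the targets $t_b$. On $D$, the contribution of block $b$ does not help the vote. The error is therefore at least $(P(D)-V)/2$, where

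$$V=\frac1B\sum_b\sigma_b\phi_b(\sigma),\qquad\phi_b(\sigma)=E_x\Big[1_D(b,x)\,t_b(x)\,\mathrm{sign}\sum_{b'\ne b}\sigma_{b'}S_{b'}(b,x)\Big],$$

and $\mathrm{sign}\,0=0$. The function $\phi_b$ is bounded by $1$ and does not depend on $\sigma_b$.

Let $\partial_b$ denote half the difference between the values at $\sigma_b=1$ and $\sigma_b=-1$. For $b\ne b'$,

$$E\,\sigma_b\sigma_{b'}\phi_b\phi_{b'}=E\,\partial_{b'}\phi_b\,\partial_b\phi_{b'}\le E|\partial_{b'}\phi_b|.$$

The sign of a linear form is monotone in each variable, so the expected absolute values of its derivatives are the absolute values of its linear Fourier coefficients. These sum to at most $\sqrt B$ (see [10]). Averaging over $x$ gives $\sum_{b'}E|\partial_{b'}\phi_b|\le\sqrt B$, and hence $EV^2\le2/\sqrt B$.

It follows that $V\le\epsilon/10$ except with probability $200/(\epsilon^2\sqrt B)$. A union bound over the $\Lambda$ votes completes the proof. □

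## 6 Discussions

We have shown that a large margin does not make a problem easy for least squares, and that no choice of kernel closes the gap. The examples have uniform inputs, no label noise, and no inputs of unusually large norm. Additional unlabeled data cannot help, because the input distribution is already known.

The obstruction is that a linear vote uses the same weights for every labeling. To classify both narrow and wide classes correctly, it must act like a local average, and Theorem 3.1 shows that this is exponentially expensive. An SVM escapes the argument because its support vectors depend on the labels.

The results have definite limits. They concern constructed families of targets, and do not contradict the experiments in [7, 11]. They also do not cover methods that use the labels nonlinearly beyond selection from a list. Examples are iteratively reweighted least squares, one-versus-one least squares in the many-class problem, and a separately fitted scale and threshold for each class.

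With many classes, we have determined the exponent of the sample complexity. With two classes, we have not. The upper bound of Theorem 2.1 is $\exp(\gamma^{-1+o(1)})$, while our lower bounds are $\exp(\Omega(\gamma^{-1/2}))$ at error of order $\gamma$ and only quasi-polynomial at constant error. We do not know whether an exponential gap is possible for two classes at constant error when the input distribution is known.
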